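\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\MHA}{\mathrm{MHA}}
\newcommand{\cd}{\mathrm{01cd}}

\title{A simple calibration proof for binary classification\\ with ambiguous training data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When annotators may answer ``ambiguous'' as well as ``positive'' or ``negative'', a classifier and a rejector can be trained with the max-hinge-ambiguous (MHA) loss, a convex surrogate of the 0-1-$c$-$d$ loss.
Otani, Otsubo, Koike, and Sugiyama found hyperparameters for which the minimizers of the two losses have matching signs.
Their proof locates the vertices of a linear program with the help of a diagram.
We prove the same theorem from one elementary inequality: up to a constant factor, the MHA loss is at least the average cost of a random judgement, whose probabilities are obtained by clipping the two outputs.
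The argument needs neither linear programming nor a description of the Bayes rule, and it covers all minimizers, ties included.
A sharp excess risk bound follows from the same inequality.
\end{abstract}

\section{Introduction}
In applications such as the inspection of cell cultures, even experts leave some training samples undecided.
\citet{otani} made use of these samples through the 0-1-$c$-$d$ loss and its convex surrogate, the \emph{max-hinge-ambiguous} (MHA) loss.
Their main theorem (Theorem~1 in their paper) states that the surrogate is \emph{calibrated} for an explicit choice of hyperparameters: its minimizers have the signs that are optimal for the 0-1-$c$-$d$ loss.

Our aim is a simpler proof of this theorem.
The only earlier proof that we know of is the original one, which derives the Bayes rule, solves a linear program for the surrogate, and compares the two answers.

One might hope to borrow a proof from classification with reject option, where calibration is known for several piecewise linear losses \citep{bartlett,ramaswamy,cortes}.
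However, those results concern other losses, and their training data have no ambiguous label.
The general criterion of \citet{ni} assumes a loss that is continuously differentiable in the rejector, which the MHA loss is not.

Another candidate is the theory of polyhedral surrogates.
\citet{finocchiaro} showed that such a surrogate embeds a discrete loss and is calibrated for it under some decoding rule, and \citet{frongillo} showed that consistency implies a linear excess risk bound.
However, we would still have to identify the embedded loss and to show that taking signs is a valid decoding rule, and this is the content of the theorem.

We start instead from a familiar fact about the ordinary hinge loss.
Clipping the output does not increase it \citep{steinwart}, and the clipped loss is twice the error probability of a random prediction.
This rounding idea was used by \citet{kalai}; see \citet[Remark~2.13]{gopalan} for a recent statement.
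Our contribution is to find coordinates and a clipping for which the same holds for the MHA loss.
The theorem then reduces to the fact that an average of three numbers is at least their minimum.
Table~\ref{tab:proofs} contrasts the two proofs.
No result of the cited papers is used in ours.

\begin{table}[t]
\centering
\caption{Ingredients of the original proof and the present proof.}\label{tab:proofs}
\smallskip
\small
\begin{tabular}{lll}
\hline
 & \citet{otani} & This paper\\
\hline\hline
Main step & Vertices of a linear program & One clipping inequality\\
Break lines of the risk & Drawn and intersected & Not needed\\
Cases for the class probabilities & Three regions of the Bayes rule & Treated at once\\
Minimizers examined & Three vertices & All\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:cad} recalls the setting and the existing proof.
Section~\ref{sec:clip} presents our argument, and Section~\ref{sec:conclusion} concludes.
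The proofs are written out in the appendices.

\section{Classification with ambiguous data}\label{sec:cad}
We begin with the two losses of \citet{otani} and then outline how they were compared there.

\subsection{Formulation}
The labels $y=1,0,-1$ stand for positive, ambiguous, and negative.
Fix an input point $x$, and write $\pi_+,\pi_0,\pi_-$ for the conditional probabilities of these labels.
Let $h,r\in\mathbb{R}$ be the values of the classifier and the rejector at $x$.
Given a rejection cost $0<c<1/2$ and a penalty $d\geq0$, the \emph{0-1-$c$-$d$ loss} and the \emph{MHA loss} are
\begin{align*}
L_\cd(h,r,y)&=
\begin{cases}
1_{yh\leq0}1_{r>0}+c\,1_{r\leq0} & \text{if } y=\pm1,\\
d\,1_{r>0} & \text{if } y=0,
\end{cases}\\
L_\MHA(h,r,y)&=
\begin{cases}
\max\bigl(1+\frac{\alpha}{2}(r-yh),\ \eta c(1-\beta r),\ 0\bigr) & \text{if } y=\pm1,\\
\max\bigl(\eta d(1+\beta r),\ 0\bigr) & \text{if } y=0.
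\end{cases}
\end{align*}
We denote their conditional expectations over $y$ by $W_\cd(h,r)$ and $W_\MHA(h,r)$.
Throughout, the hyperparameters are those of the theorem to be proved:
\begin{equation}\label{eq:hyper}
\alpha=2(1-2c),\qquad \beta=1+2c,\qquad \eta=\frac{2}{1+2c}.
\end{equation}

The signs of $(h,r)$ determine a \emph{judgement} $J(h,r)\in\{1,0,-1\}$.
Table~\ref{tab:loss} defines it, together with the cost $\ell(k,y)$ of judgement $k$ for label $y$.
The three judgements have expected costs
\[
R_1=d\pi_0+\pi_-,\qquad R_0=c(\pi_++\pi_-),\qquad R_{-1}=d\pi_0+\pi_+ .
\]
Put $R^*=\min_kR_k$, and call $k$ \emph{optimal} if $R_k=R^*$.
We have $W_\cd(h,r)\geq R_{J(h,r)}$, with equality unless $h=0<r$, where $L_\cd$ counts both $y=1$ and $y=-1$ as errors.
Hence $\min W_\cd=R^*$, and the judgements of the minimizers of $W_\cd$ are exactly the optimal ones.

\begin{table}[t]
\centering
\caption{The judgement $k=J(h,r)$ and its cost $\ell(k,y)$.}\label{tab:loss}
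\smallskip
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ & $k=0$ & $k=-1$\\
 & $r>0,\ h>0$ & $r\leq0$ & $r>0,\ h\leq0$\\
\hline
$y=1$ & $0$ & $c$ & $1$\\
$y=0$ & $d$ & $0$ & $d$\\
$y=-1$ & $1$ & $c$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{Existing proof by linear programming}
The function $W_\MHA$ is piecewise linear on the $(h,r)$-plane.
\citet[Appendix~B]{otani} draw its break lines and obtain the three vertices
\begin{equation}\label{eq:points}
(h_k,r_k)=\left(\frac{2k}{1-4c^2},\ \frac{2|k|-1}{1+2c}\right),\qquad k=1,0,-1.
\end{equation}
They find the values $4R_k/(1+2c)$ there, and select the best vertex in each region of the Bayes rule.
To check this without the drawing, one has to compute the break lines, verify that they meet nowhere else, and argue that the minimum is attained at a vertex.
The minimizers can also form a segment or an unbounded set, so a statement about all of them requires a further look at the optimal faces.
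The argument below dispenses with these steps.

\section{Calibration by clipping}\label{sec:clip}
Here we interpret the MHA loss through a random judgement and deduce the theorem.

\subsection{Formulation}
Let us rescale the outputs and the loss by
\[
a=\frac{1+(1+2c)r}{2},\qquad b=\frac{(1-4c^2)h}{2},\qquad \kappa=\frac{4}{1+2c}.
\]
Substituting Eq.~\eqref{eq:hyper} gives
\begin{equation}\label{eq:scaled}
\frac{L_\MHA(h,r,y)}{\kappa}=
\begin{cases}
\max\bigl(c(1-a)+\frac{a-yb}{2},\ c(1-a),\ 0\bigr) & \text{if } y=\pm1,\\
\max(da,\ 0) & \text{if } y=0.
\end{cases}
\end{equation}
This form suggests reading $a$ as the probability of accepting the sample, and $(a-yb)/2$ as the probability of answering $-y$.
To make these true probabilities, let $\bar a$ be the point of $[0,1]$ nearest to $a$, and let $\bar b$ be the point of $[-\bar a,\bar a]$ nearest to $b$.
Then
\[
q_1=\frac{\bar a+\bar b}{2},\qquad q_0=1-\bar a,\qquad q_{-1}=\frac{\bar a-\bar b}{2}
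\]
is a probability distribution on the three judgements, determined by $(h,r)$.

\subsection{Proposed proof: comparison with a random judgement}
The next lemma says that drawing a judgement from $q$ costs no more than the rescaled MHA loss, and that the draw often returns the actual judgement (see Appendix~\ref{app:lemma} for the proof):

\begin{lemma}\label{lem}
For all $(h,r)\in\mathbb{R}^2$ and $y\in\{1,0,-1\}$,
\begin{equation}\label{eq:key}
L_\MHA(h,r,y)\geq\kappa\sum_kq_k\,\ell(k,y),
\end{equation}
with equality if $|b|\leq a\leq1$. Moreover, $q_{J(h,r)}\geq1/4$.
\end{lemma}

A random judgement cannot beat the best fixed one, and it does equally well only if it uses optimal judgements alone.
This gives the theorem of \citet{otani} (see Appendix~\ref{app:theorem} for the proof):

\begin{theorem}\label{thm}
Under Eq.~\eqref{eq:hyper}, for every $(\pi_+,\pi_0,\pi_-)$, the minimizers of $W_\MHA$ and $W_\cd$ have matching signs. More precisely:
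\begin{enumerate}
\item[(i)] For every optimal judgement $k$, the point $(h_k,r_k)$, whose judgement is $k$, minimizes $W_\MHA$. The minimum is $\kappa R^*$.
\item[(ii)] Every minimizer $(h^*,r^*)$ of $W_\MHA$ is a minimizer of $W_\cd$.
\item[(iii)] If $k$ is the only optimal judgement, then every such minimizer satisfies $r^*>0$ and $\operatorname{sign}(h^*)=k$ when $k=\pm1$, and $r^*<0$ when $k=0$.
\end{enumerate}
\end{theorem}

We have spelled out the meaning of ``matching'' because the minimizers of $W_\cd$ need not have unique signs: judgements can tie, and $h$ is arbitrary when the sample is rejected.

\subsection{Discussions}
The proof never asks which judgement is optimal, but the explicit rule is easy to recover.
Observe that
\begin{equation}\label{eq:sum}
R_1+R_{-1}-2R_0=2d\pi_0+(1-2c)(\pi_++\pi_-)\geq0 .
\end{equation}
Thus $\pm1$ is optimal exactly when $R_{\pm1}\leq R_0$, that is, when $(c+d)\pi_\pm\geq d+(1-c-d)\pi_\mp$.
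These are the regions in Lemma~1 of \citet{otani}.

Since Eq.~\eqref{eq:key} holds at every point, it also controls approximate minimizers.
For measurable functions $h,r$ of $x$, let $\mathcal{E}_\ell(h,r)$ be the expectation of $\ell(J(h(x),r(x)),y)$ minus its infimum over all such functions, and define $\mathcal{E}_\MHA(h,r)$ likewise from $L_\MHA$.
Thus $\mathcal{E}_\ell$ is the excess 0-1-$c$-$d$ risk when an accepted sample with $h(x)=0$ is judged negative.
We obtain the following bound (see Appendix~\ref{app:corollary} for the proof):

\begin{corollary}\label{cor}
For every distribution of $(x,y)$ and all measurable $h,r$,
\[
\mathcal{E}_\ell(h,r)\leq(1+2c)\,\mathcal{E}_\MHA(h,r),
\]
and the constant $1+2c$ cannot be lowered.
\end{corollary}

A linear bound is to be expected from \citet{frongillo}; the corollary supplies the best constant.

\section{Conclusion}\label{sec:conclusion}
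We reproved the calibration theorem for the MHA loss by showing that, after rescaling and clipping, this loss is the average cost of a random judgement.
The same inequality handled ties and gave a sharp excess risk bound.

These guarantees concern the pair $(h,r)$.
Where rejection is optimal, $h=0$ belongs to a minimizer, so they do not control the binary accuracy of $h$ used alone.
Explaining when ambiguous labels improve that accuracy for a restricted model is left for future work.

\appendix
\section{Proof of Lemma~\ref{lem}}\label{app:lemma}
By Table~\ref{tab:loss}, the sum in Eq.~\eqref{eq:key} is $d\bar a$ for $y=0$ and $c(1-\bar a)+(\bar a-y\bar b)/2$ for $y=\pm1$.
In other words, it is the first entry of the maximum in Eq.~\eqref{eq:scaled}, evaluated at $(\bar a,\bar b)$.
If $|b|\leq a\leq1$, nothing is clipped and the first entry is the largest, so equality holds.
In general, we bound the sum as follows.
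\begin{itemize}
\item If $y=0$, it is $d\bar a\leq\max(da,0)$.
\item If $y=\pm1$ and $y\bar b=\bar a$, it is $c(1-\bar a)\leq\max(c(1-a),0)$.
\item If $y=\pm1$ and $y\bar b<\bar a$, then $\bar a>0$.
So $a$ was not clipped upward and $yb$ was not clipped downward: $\bar a\leq a$ and $y\bar b\geq yb$.
The first entry, $c+(\frac12-c)a-\frac12yb$, is therefore no larger at $(\bar a,\bar b)$ than at $(a,b)$.
\end{itemize}
Finally, let $J=J(h,r)$.
If $r\leq0$, then $\bar a\leq1/2$ and $q_J=q_0\geq1/2$.
If $r>0$, then $\bar a>1/2$ and $q_J=(\bar a+|\bar b|)/2>1/4$.
\qed

\section{Proof of Theorem~\ref{thm}}\label{app:theorem}
Averaging Eq.~\eqref{eq:key} over $y$ gives
\begin{equation}\label{eq:chain}
W_\MHA(h,r)\geq\kappa\sum_kq_kR_k\geq\kappa R^* .
\end{equation}
At $(h_k,r_k)$ we have $(a,b)=(|k|,k)$ and $q_k=1$, so both inequalities are equalities when $k$ is optimal.
This proves (i).

Consequently, at any minimizer $(h^*,r^*)$, the distribution $q$ is supported on optimal judgements.
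If only $k$ is optimal, then $q_k=1$, that is, $(\bar a,\bar b)=(|k|,k)$, which gives (iii).
In any case $J(h^*,r^*)$ has positive probability and is thus optimal.
This gives (ii) unless $h^*=0<r^*$.
In that event $q_1=q_{-1}>0$, so both $1$ and $-1$ are optimal and the expression in Eq.~\eqref{eq:sum} is zero.
Then $\pi_+=\pi_-=d=0$, so $W_\cd$ vanishes identically and (ii) holds as well.
\qed

\section{Proof of Corollary~\ref{cor}}\label{app:corollary}
At each $x$, with $J=J(h(x),r(x))$, Eq.~\eqref{eq:chain} and $q_J\geq1/4$ yield
\[
W_\MHA-\kappa R^*\geq\kappa\sum_kq_k(R_k-R^*)\geq\frac{R_J-R^*}{1+2c}.
\]
The pointwise minima $\kappa R^*$ and $R^*$ are attained by the measurable map $x\mapsto(h_{k(x)},r_{k(x)})$, where $k(x)$ is the smallest optimal judgement at $x$.
Taking the expectation over $x$ therefore proves the bound.

For sharpness, take a single input point with $(\pi_+,\pi_0,\pi_-)=(1-c,0,c)$, so that $R^*=c$ and $R_{-1}=1-c$.
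Let $(h,r)=(-\varepsilon,\varepsilon)$ with $\varepsilon\downarrow0$.
Then $\mathcal{E}_\ell=1-2c$, whereas $\mathcal{E}_\MHA\to1-\kappa c=(1-2c)/(1+2c)$.
\qed

\end{document}
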